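# Quadratic Maximization and the Price of Sign Restrictions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how well a quadratic form $x^TQx$ can be maximized in polynomial time when the vector of squared variables lies in a convex set $\mathcal F$ and the signs of some products $x_ix_j$ are prescribed. Suppose that $\mathcal F$ is down-closed. If $Q$ is positive semidefinite and the sign restrictions link the variables in groups of at most $k\ge2$, we show that the best possible ratio is $k/(2\pi(k-1))$. For groups of unbounded size it is $1/(2\pi)$, and it is $1/4$ if instead $Q$ is entrywise nonnegative, or positive semidefinite with nonpositive off-diagonal entries. Randomized rounding of one semidefinite program achieves these ratios to any accuracy. Every larger constant is $\mathcal{NP}$-hard to achieve when $\mathcal F$ is a polytope given in the input, and requires exponentially many queries when $\mathcal F$ is given by a separation oracle. If $\mathcal F$ need not be down-closed, then every constant ratio is $\mathcal{NP}$-hard, even for groups of size two.

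**Key words:** Quadratic programming, semidefinite programming relaxation, sign restrictions, approximation threshold.

**AMS subject classification:** 90C20, 90C22, 90C26, 68Q17.

## 1 Introduction

The rounding method of Goemans and Williamson [5] applies well beyond the maximum-cut problem. Nesterov [11, 12] used it to maximize $x^TQx$ under convex constraints on the squared variables, obtaining the ratio $2/\pi$ for positive semidefinite $Q$. Zhang [16] showed that the ratio is $\alpha=0.87856\ldots$ if in addition the off-diagonal entries of $Q$ are nonpositive, and that the relaxation is exact whenever they are nonnegative. Neither constant can be improved unless $\mathcal P=\mathcal{NP}$. For $2/\pi$ this is due to Briët, Regev and Saket [3]. For $\alpha$ it was derived from the Unique Games Conjecture by Khot, Kindler, Mossel and O'Donnell [10], and the preprint [13] removes that assumption. Bhattiprolu, Lee and Naor [2] study quadratic maximization over general symmetric convex bodies, including oracle lower bounds.

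The last section of [16] adds restrictions of the form $x_ix_j>0$ or $x_ix_j<0$. It shows that the ratio $\alpha$ persists, and so does exactness under a condition on the signs. These results refer to a relaxation which, as Zhang points out, need not be convex. They give an algorithm when the magnitudes $|x_i|$ are fixed. This raises the question of what sign restrictions cost an algorithm that must choose the magnitudes as well.

We answer this question for down-closed constraint sets. The three ratios $1$, $\alpha$ and $2/\pi$ become $1/4$, $1/4$ and $1/(2\pi)$, provided in the first case that the diagonal of $Q$ is nonnegative. For positive semidefinite $Q$ we also determine the exact dependence on the number $k$ of variables that may be linked together: for $k=1,2,3,4,\ldots$ the best ratios are

$$\frac2\pi,\quad \frac1\pi,\quad \frac3{4\pi},\quad \frac2{3\pi},\quad\ldots$$

To our knowledge these thresholds, apart from the case $k=1$, have not been determined before. They are stated in Section 2. Section 3 gives the algorithms, and Sections 4 and 5 prove that they are optimal. Section 6 shows that without down-closedness, or without the condition on the diagonal, there is no constant ratio unless $\mathcal P=\mathcal{NP}$.

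We write $e$ for the all-one vector and $[n]$ for $\{1,\ldots,n\}$. Squares, square roots, products and inequalities of vectors are taken component-wise. For symmetric matrices, $\langle X,Y\rangle$ is the trace inner product, and $X\succeq Y$ means that $X-Y$ is positive semidefinite. As in [16], OD stands for off-diagonal, and $v(P)$ is the optimal value of a problem $(P)$.

## 2 The approximation thresholds

Suppose that $x_ix_j>0$ is required for $(i,j)\in S_+$ and $x_ix_j<0$ for $(i,j)\in S_-$. We call the connected components of the graph $([n],S_+\cup S_-)$ the *groups*. Number them $1,\ldots,p$, and let $g(i)$ be the group of $i$.

If the restrictions are consistent, a graph search finds $\tau\in\{-1,1\}^n$ with $\tau_i\tau_j=1$ on $S_+$ and $\tau_i\tau_j=-1$ on $S_-$. The closure of the set of vectors satisfying the restrictions is then the *sign cone*

$$\mathcal K=\{x:\ \text{there is } t\in\{-1,1\}^p \text{ with } t_{g(i)}\tau_ix_i\ge0 \text{ for all } i\}.$$

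Our problem is

$$\begin{array}{lll}(QP)' & \text{maximize} & x^TQx\\ & \text{subject to} & x^2\in\mathcal F,\ x\in\mathcal K,\end{array}$$

where $\mathcal F\subseteq\Re^n_+$ is compact and convex, and contains a vector $z^0>0$.

Passing to the closure does not change the supremum. Indeed, a feasible $x$ is the limit as $\epsilon\downarrow0$ of the vectors with entries $t_{g(i)}\tau_i\sqrt{(1-\epsilon)x_i^2+\epsilon z_i^0}$, which are feasible and satisfy the strict restrictions. Since $x$ and $-x$ have the same value, a single group with $\tau=e$ amounts to the constraint $x\ge0$.

The set $\mathcal F$ is *down-closed* if $0\le z'\le z\in\mathcal F$ implies $z'\in\mathcal F$. Such a set is given either by a list of linear inequalities or by a separation oracle, together with numbers $0<M_0\le M$ such that $[0,M_0]^n\subseteq\mathcal F\subseteq[0,M]^n$.

**Definition 2.1** *A ratio $\rho>0$ is* out of reach *for a class of pairs $(Q,\mathcal K)$ if both of the following hold.*

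*(H1) It is $\mathcal{NP}$-hard to approximate $v(QP)'$ within the ratio $\rho$ when $(Q,\mathcal K)$ is in the class and $\mathcal F$ is a down-closed polytope given by its inequalities.*

*(H2) There is $c>0$ with the following property. Suppose that a randomized algorithm accesses a down-closed $\mathcal F$ through a separation oracle, always returns a feasible point, and has expected value at least $\rho\,v(QP)'$ on the class. Then, for infinitely many $n$, it makes more than $\exp(cn)$ queries in the worst case.*

*The class has* threshold *$\rho^*$ if every $\rho>\rho^*$ is out of reach, while every $\rho<\rho^*$ is achieved in expectation, for all down-closed $\mathcal F$, by a randomized polynomial-time algorithm.*

Note that (H2) involves no complexity assumption. The main result is the following.

**Theorem 2.1** *For down-closed $\mathcal F$, the threshold of $(QP)'$ is*

1. *$\dfrac{k}{2\pi(k-1)}$ for $Q\succeq0$ and groups of size at most $k$, for each fixed $k\ge2$;*
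2. *$\dfrac1{2\pi}$ for $Q\succeq0$ and arbitrary groups;*
3. *$\dfrac14$ for OD-nonpositive $Q\succeq0$ and arbitrary groups;*
4. *$\dfrac14$ for entrywise nonnegative $Q$ and arbitrary groups.*

*In cases 2 and 3 the threshold is unchanged if the sign restrictions are just $x\ge0$. In case 4 it is unchanged if also $Q\succeq0$.*

Changing the signs of variables maps sign cones to sign cones. Hence cases 3 and 4 extend to the almost OD-nonpositive and almost OD-nonnegative matrices of [16], assumed positive semidefinite and of nonnegative diagonal respectively.

## 3 A convex relaxation and its rounding

Put $T_{ij}=\tau_i\tau_j$ if $g(i)=g(j)$, and $T_{ij}=0$ otherwise. Consider

$$\begin{array}{lll}(R_+) & \text{maximize} & \langle Q,Z\rangle\\ & \text{subject to} & \operatorname{diag}(Z)\in\mathcal F,\ Z\succeq0,\\ & & T_{ij}Z_{ij}\ge0\ \text{ for all } i,j.\end{array}$$

Taking $Z=xx^T$ shows that $v(QP)'\le v(R_+)$. The program is convex and can be solved to any accuracy in polynomial time [7]. As usual, we describe the rounding for an exact solution.

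**Theorem 3.1** *Let $\mathcal F$ be down-closed and let $Z$ be feasible for $(R_+)$. One can generate in polynomial time a random feasible solution $x$ of $(QP)'$ with $E[x^TQx]\ge\rho\langle Q,Z\rangle$, where*

*(a) $\rho=k/(2\pi(k-1))$ if $Q\succeq0$ and all groups have size at most $k$, with $k\ge2$;*

*(b) $\rho=1/4$ if $Q\succeq0$ is OD-nonpositive;*

*(c) $\rho=1/4$ if $Q$ is entrywise nonnegative.*

The dependence on $k$ comes from the following variant of Jung's enclosing-ball theorem [9].

**Lemma 3.1** *Let $k\ge2$. Given at most $k$ unit vectors $w_i$ with pairwise nonnegative inner products, there is a vector $c$ such that*

$$\|c\|^2\le\frac{k-1}k\qquad\text{and}\qquad\|w_i-c\|^2\le\frac{k-1}k\quad\text{for all } i.$$

**Proof.** If there are no vectors, take $c=0$. Otherwise let $w=\sum_i\lambda_iw_i$ be the point of least norm in their convex hull. Then $\|w\|^2\ge\sum_i\lambda_i^2\ge1/k$, and minimality gives $w_i^Tw\ge\|w\|^2$ for every $i$.

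Put $c=w/(\sqrt k\,\|w\|)$. Then $\|c\|^2=1/k\le(k-1)/k$ and $w_i^Tc\ge1/k$. Hence $\|w_i-c\|^2\le1-2/k+1/k$. $\square$

**Proof of Theorem 3.1:**

Let $d=\sqrt{\operatorname{diag}(Z)}$. For $y=(t,s)\in\{-1,1\}^p\times\{-1,1\}^n$, define $x=By$ by

$$x_i=\frac{d_i}2\,\bigl(\tau_it_{g(i)}+s_i\bigr).\tag{3.1}$$

This is the familiar homogenization of 0–1 variables, with one extra variable for each group. Each $x_i$ is either $0$ or $d_i\tau_it_{g(i)}$. Thus $x\in\mathcal K$ and $x^2\le d^2$, so $x$ is feasible. It remains to choose the distribution of $y$.

(a) Write $Z_{ij}=d_id_jv_i^Tv_j$ with unit vectors $v_i$, and put $R=\sqrt{(k-1)/k}$. Within a group $g$, the vectors $\tau_iv_i$ with $d_i>0$ have nonnegative inner products. Let $c_g$ be the vector that Lemma 3.1 assigns to them; it is found by convex quadratic programming. Associate with the variables $t_g$ and $s_i$ the vectors

$$a_g=c_g/R,\qquad u_i=(v_i-\tau_ic_{g(i)})/R,$$

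taking instead $u_i=0$ if $d_i=0$. All these vectors have norm at most one, and

$$\frac{d_i}2\bigl(\tau_ia_{g(i)}+u_i\bigr)=\frac{d_iv_i}{2R}.$$

Their Gram matrix $W_0$ therefore satisfies $BW_0B^T=Z/(4R^2)$.

Raise the diagonal of $W_0$ to $e$, obtaining $W\succeq W_0$. Let $y$ be the sign vector of a centered Gaussian vector with covariance $W$. By [5, 11] we have $E[yy^T]=\frac2\pi\arcsin(W)\succeq\frac2\pi W$, with the arcsine taken entrywise. Since $B^TQB\succeq0$,

$$E[x^TQx]\ge\frac2\pi\langle B^TQB,W_0\rangle=\frac{k}{2\pi(k-1)}\langle Q,Z\rangle .$$

For the remaining cases, note that $|Z_{ij}|\le d_id_j$ and $T_{ij}Z_{ij}\ge0$ imply

$$|Z_{ij}-T_{ij}d_id_j|\le d_id_j.\tag{3.2}$$

(b) Choose $y$ uniformly at random. For $i\ne j$, (3.2) gives

$$4E[x_ix_j]=T_{ij}d_id_j\le Z_{ij}+d_id_j,$$

while $4E[x_i^2]=2d_i^2=Z_{ii}+d_i^2$. Multiplying by the entries of $Q$ and summing, we obtain

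$$4E[x^TQx]\ge\langle Q,Z\rangle+d^TQd\ge\langle Q,Z\rangle.$$

The last step is the one used in [16, Theorem 4.1].

(c) Take $s=e$ and choose $t$ uniformly at random. By (3.2),

$$4E[x_ix_j]=(T_{ij}+1)d_id_j\ge Z_{ij}$$

for all $i$ and $j$, and the claim follows. $\square$

If $\mathcal F$ is the box $\{z:0\le z\le d^2\}$ and $Q\succeq0$, then some optimal solution has the form (3.1). Nesterov's method applied to $B^TQB$ then achieves $2/\pi$ for every $k$. The loss in Theorem 2.1 thus comes from having to choose $d$ together with the restricted signs.

## 4 From relaxation gaps to hardness

We now show that a single example of fixed size is enough to put a ratio out of reach.

**Definition 4.1** *A* test *consists of a rational symmetric $m\times m$ matrix $A$, a sign cone $\mathcal K_0\subseteq\Re^m$, a rational vector $b>0$, and a random vector $\omega\in\mathcal K_0$. The vector $\omega$ takes finitely many values with rational probabilities, and satisfies $E[\omega^2]\le b$ and $\psi:=E[\omega^TA\omega]>0$. The* ratio *of the test is $\phi/\psi$, where*

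$$\phi:=\max\{x^TAx:\ x\in\mathcal K_0,\ x^2\le b\}.$$

For $\mathcal F=\{z:0\le z\le b\}$ the matrix $E[\omega\omega^T]$ is feasible for $(R_+)$. So a test is in particular an instance with $v(QP)'/v(R_+)\le\phi/\psi$.

**Theorem 4.1** *Given a test, every $\rho>\phi/\psi$ is out of reach for the class of pairs $(I_N\otimes A,\ \mathcal K_0^N)$, $N\ge1$. If $\mathcal K_0=\Re^m_+\cup(-\Re^m_+)$ and $\omega\ge0$, then the same holds with $\mathcal K_0^N$ replaced by the constraint $x\ge0$.*

The proof uses a coloring lemma. Guruswami and Lee [8] proved a theorem of this kind with a much finer balance guarantee within each edge. The form needed here has a short proof, which we include.

**Lemma 4.1** *Fix an integer $r\ge2$ and rationals $\eta,\delta\in(0,1)$. There is $\ell$ such that, given $N$ and a list of $\ell$-tuples from $[N]$, it is $\mathcal{NP}$-hard to distinguish the following cases.*

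*(Y) Some coloring $[N]\to[r]$ uses every color exactly $N/r$ times, and in each listed tuple gives no color to more than $(1/r+\eta)\ell$ positions.*

*(N) Every subset of $[N]$ of size at least $\delta N$ contains all entries of some listed tuple.*

**Proof.** An instance of Label Cover is a biregular bipartite graph with sides $U$ and $W$, with a map $\pi_{uw}:\Sigma\to\Lambda$ on each edge. Labels $a_u\in\Sigma$ and $\lambda_w\in\Lambda$ satisfy the edge if $\pi_{uw}(a_u)=\lambda_w$. For every $\gamma>0$ it is $\mathcal{NP}$-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\gamma$ of the edges. The degrees and alphabets depend only on $\gamma$; see [4, 14].

Put $\theta=\eta\delta/4$ and take $\gamma<\theta^3$. Choose $\ell$ with $r|\Sigma|\exp(-\ell\eta^2/2)<1$.

The ground set consists of the pairs $(w,h)$ with $w\in W$ and $h:\Lambda\to[r]$. For $u\in U$, let $V_u$ be the set of pairs with $w$ adjacent to $u$. On $V_u$ define

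$$\chi_{a,j}(w,h)=\mathbf 1\{h(\pi_{uw}(a))=j\}-1/r\qquad(a\in\Sigma,\ j\in[r]).$$

For each $u$, list all $\ell$-tuples from $V_u$ on which every $\chi_{a,j}$ has average at most $\eta$. This takes polynomial time. If the instance is satisfiable, then coloring $(w,h)$ by $h(\lambda_w)$ gives (Y).

Suppose that (N) fails, and let $S$ be a set of size at least $\delta N$ containing no listed tuple. No probability distribution on $S\cap V_u$ gives every $\chi_{a,j}$ mean at most $\eta/2$. Otherwise, by Hoeffding's inequality and the choice of $\ell$, a sample of size $\ell$ would be a listed tuple with positive probability. The minimax theorem therefore yields a distribution $\mu_u$ on $\Sigma\times[r]$ such that

$$E_{(a,j)\sim\mu_u}[\chi_{a,j}(w,h)]\ge\eta/2\quad\text{for all }(w,h)\in S\cap V_u.\tag{4.1}$$

If $S\cap V_u$ is empty, any $\mu_u$ will do.

With $h$ uniformly distributed, put

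$$\beta_w(\lambda,j)=E_h\bigl[\mathbf 1_S(w,h)\,(\mathbf 1\{h(\lambda)=j\}-1/r)\bigr],\qquad \Lambda_w=\{\lambda:\max_j\beta_w(\lambda,j)\ge\theta\}.$$

The functions $\mathbf 1\{h(\lambda)=j\}-1/r$ have norm at most one and are orthogonal for different $\lambda$. Bessel's inequality gives $|\Lambda_w|\le\theta^{-2}$.

Choose an edge $(u,w)$ uniformly, and then $(a,j)\sim\mu_u$. Since $w$ is uniform, (4.1) implies

$$E[\beta_w(\pi_{uw}(a),j)]\ge\eta\delta/2=2\theta.$$

As $\beta_w\le1$, we have $\pi_{uw}(a)\in\Lambda_w$ with probability at least $\theta$. Now label each $u$ according to $\mu_u$, and label each $w$ uniformly from $\Lambda_w$ if this set is nonempty. The expected fraction of satisfied edges is at least $\theta^3>\gamma$. Hence (N) holds for all instances of value at most $\gamma$. $\square$

**Proof of Theorem 4.1:**

By repeating values, we may assume that $\omega$ is uniform on a list $\omega^{(1)},\ldots,\omega^{(r)}$ with $r\ge2$. Let $M$ be an integer bounding all entries of $b$ and of $\omega^2$, and put $C=M\sum_{i,j}|A_{ij}|$. Choose rationals $\epsilon,\delta\in(0,1)$ with

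$$\phi':=(1+\epsilon)\phi+m\delta C<\rho\psi.$$

Write $x=(x^1,\ldots,x^N)$ with $x^\nu\in\mathcal K_0$, and put $z_{\nu i}=(x^\nu_i)^2$. Suppose that $0\le z\le Me$ and

$$|\{\nu:\ z_{\nu i}>(1+\epsilon)b_i\}|\le\delta N\quad\text{for every } i\in[m].\tag{4.2}$$

By homogeneity, all but $m\delta N$ blocks then have value at most $(1+\epsilon)\phi$. Every block has value at most $C$, and $\phi\ge0$. So (4.2) implies $x^T(I_N\otimes A)x\le\phi'N$.

*Proof of (H1).* Apply Lemma 4.1 with $\eta=\epsilon/r$. Let $\mathcal F$ be the set of $z\in[0,M]^{Nm}$ such that

$$z_{\nu_1i}+\cdots+z_{\nu_\ell i}\le(1+\epsilon)\,\ell\,b_i$$

for every listed tuple $(\nu_1,\ldots,\nu_\ell)$ and every $i$. This polytope is down-closed.

In case (Y), set $x^\nu=\omega^{(j)}$, where $j$ is the color of $\nu$. Each color has frequency at most $(1+\epsilon)/r$ in a tuple, so $x$ is feasible. Its value is $\psi N$. In case (N), no set appearing in (4.2) can contain a listed tuple when $z\in\mathcal F$. Hence (4.2) holds throughout $\mathcal F$, and $v(QP)'\le\phi'N<\rho\psi N$.

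*Proof of (H2).* We hide a random solution from the oracle, in the manner of [15]. Let $\mathcal F_0$ be defined by $0\le z\le Me$ and

$$\sum_{\nu\in S}z_{\nu i}\le b_i\,(|S|+\epsilon\delta N)\qquad(S\subseteq[N],\ i\in[m]).\tag{4.3}$$

Taking for $S$ the set in (4.2) shows that (4.2) holds throughout $\mathcal F_0$.

Let $\hat x$ consist of $N$ independent copies of $\omega$. Obtain $\hat{\mathcal F}$ from $\mathcal F_0$ by deleting the inequalities (4.3) that $\hat x^2$ violates. Both sets are down-closed and lie between $[0,\min_ib_i]^{Nm}$ and $[0,M]^{Nm}$. Since $\hat x$ is feasible for $\hat{\mathcal F}$, the expected optimal value there is at least $\psi N$. By Hoeffding's inequality, a given inequality is deleted with probability at most $\exp(-2c_0N)$, where $c_0=(\epsilon\delta\min_ib_i/M)^2$.

Fix an order of the inequalities. Let each oracle return the first of its inequalities that the query violates, or report membership if there is none.

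Consider an algorithm making at most $\exp(c_0N)$ queries. Fix its random choices and run it on $\mathcal F_0$. With probability at least $1-\exp(-c_0N)$, none of the inequalities returned in this run is deleted. In that event the run on $\hat{\mathcal F}$ is identical, and its output has value at most $\phi'N$. The expected value obtained on $\hat{\mathcal F}$ is thus at most $(\phi'+C\exp(-c_0N))N$, which is less than $\rho\psi N$ for large $N$. This proves (H2) with $c=c_0/m$.

For the last assertion, the solutions built from $\omega$ are nonnegative, and imposing $x\ge0$ preserves all the upper bounds. $\square$

## 5 Extremal examples

It remains to find tests whose ratios match Theorem 3.1. The classical example for the constant $2/\pi$ is a projection onto a space of Gaussian variables; see [1]. We need an example whose generators are nonnegative, and obtain one by spreading their variance over many scales.

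We use the mean central limit theorem in the form given by Goldstein [6]. If $X_j$ are independent and centered, with total variance $\sigma^2>0$, then the $L^1$ distance between the distribution function of $\sum_jX_j/\sigma$ and the standard normal one is at most $\sum_jE|X_j|^3/\sigma^3$. In particular, if $|X_j|\le\theta$ and $\sigma\le1$, then

$$E\Bigl|\sum_jX_j\Bigr|\le\sqrt{2/\pi}+\theta.\tag{5.1}$$

**Lemma 5.1** *For every $\epsilon>0$ there are a rational $A\succeq0$, a rational $b>0$, and a random vector $\omega\ge0$, uniform on a finite list, such that $E[\omega^2]\le b$, $E[\omega^TA\omega]\ge1-\epsilon$, and*

$$\max_{y^2\le b}y^TAy\le\frac2\pi+\epsilon,\qquad\max_{y\ge0,\ y^2\le b}y^TAy\le\frac1{2\pi}+\epsilon.$$

**Proof.** Let $\zeta$ take the value $2^l$ with probability $1/(L4^l)$ for $l=1,\ldots,L$, and the value $0$ otherwise. Its second moment is $1$, and its mean $\mu$ is at most $1/L$.

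Let $\zeta_1,\ldots,\zeta_r$ be independent copies on the finite product space $\Omega$. We identify vectors with functions on $\Omega$, and write $\int$ and $\|\cdot\|_2$ for the mean and the $L^2$ norm on $\Omega$. Define

$$y^TAy=\sum_{j=1}^r\Bigl(\int y\,(\zeta_j-\mu)\Bigr)^2,\qquad b=\frac1r\Bigl(1+\sum_{j=1}^r\zeta_j^2\Bigr).$$

Let $\omega$ be uniform on the $r$ vectors $\zeta_j$. Then $E[\omega^2]\le b$ and $\omega^TA\omega=(1-\mu^2)^2$. For fixed $L$,

$$\Delta:=\|\sqrt b-1\|_2\le\|b-1\|_2\longrightarrow0\quad\text{as } r\to\infty.$$

For a unit vector $c\in\Re^r$ put $f_c=\sum_jc_j(\zeta_j-\mu)$. Then $\int f_c=0$, $\|f_c\|_2\le1$, and $\sqrt{y^TAy}=\max_c\int yf_c$. By the Cauchy–Schwarz inequality,

$$\int yf_c\le\begin{cases}\int|f_c|+\Delta&\text{if } y^2\le b,\\[2pt] \int\max(f_c,0)+\Delta=\frac12\int|f_c|+\Delta&\text{if also } y\ge0.\end{cases}\tag{5.2}$$

To bound $\int|f_c|$, let $\theta=2^{-h}$ with $h$ a positive integer. Split each $c_j\zeta_j$ into three parts, according as its absolute value lies in $[0,\theta]$, $(\theta,1/\theta]$ or $(1/\theta,\infty)$. Centering each part and summing over $j$ gives $f_c=f'+f''+f'''$.

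- Each $c_j\zeta_j$ has constant sign, so the centered small parts are bounded by $\theta$. Their total variance is at most one. By (5.1), $\int|f'|\le\sqrt{2/\pi}+\theta$.
- At most $2h$ values of $l$ put $|c_j|2^l$ in the middle range, and each contributes $c_j^2/L$ to the second moment. Hence $\int|f''|\le\|f''\|_2\le\sqrt{2h/L}$.
- The large part of $c_j\zeta_j$ has mean absolute value at most $\theta c_j^2$. Hence $\int|f'''|\le2\theta$.

Uniformly in $c$ and $r$, therefore,

$$\int|f_c|\le\sqrt{2/\pi}+3\cdot2^{-h}+\sqrt{2h/L}.$$

Choose $h$, then $L$, and then $r$ sufficiently large, and apply (5.2). $\square$

The next lemma shows that the factor $k/(4(k-1))$ from Section 3 can be imposed on top of any unrestricted positive semidefinite example.

**Lemma 5.2** *Let $(A,\Re^m,b,\omega)$ be a test with $A\succeq0$ and ratio $\phi/\psi$, and let $k\ge2$. Then the matrix $(kI-ee^T)\otimes A$ has a test with groups of size $k$, with $\tau=e$, and with ratio at most*

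$$\frac{k}{4(k-1)}\cdot\frac\phi\psi.$$

*If $\omega\ge0$, then the random vector of the new test is nonnegative too.*

**Proof.** The variables are $x^1,\ldots,x^k\in\Re^m$, each with the bound $(x^a)^2\le b$. The $i$th group consists of $x^1_i,\ldots,x^k_i$. Writing $\bar x$ for the average of the $x^a$, the objective is

$$\sum_{a<a'}(x^a-x^{a'})^TA(x^a-x^{a'})=k\sum_{a=1}^k(x^a-\bar x)^TA(x^a-\bar x).\tag{5.3}$$

For the new random vector, choose $a$ uniformly and independently of $\omega$, set $x^a=\sqrt k\,\omega$, and set the other blocks to zero. Every group has at most one nonzero entry, so this vector lies in the sign cone. Its mean square satisfies the bounds, and its mean value is $k(k-1)\psi$.

Now let $x$ satisfy the bounds and lie in the sign cone, with group signs $t\in\{-1,1\}^m$. Put $c=t\sqrt b/2$. Each $x_i^a$ lies between $0$ and $2c_i$, so $(x^a-c)^2\le b/4$. Since $A\succeq0$, replacing $\bar x$ by $c$ cannot decrease the right-hand side of (5.3). The value of $x$ is therefore at most $k^2\phi/4$. $\square$

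**Proof of Theorem 2.1:**

The algorithms are those of Theorem 3.1; in case 2 take $k=\max(n,2)$. By Theorem 4.1 it suffices to give tests whose ratios approach the stated constants, or are smaller.

*Case 1.* Use Lemma 5.1 with $\mathcal K_0=\Re^m$, and apply Lemma 5.2. The resulting upper bounds on the ratio tend to $k/(2\pi(k-1))$ as $\epsilon\to0$.

*Case 2.* Use Lemma 5.1 with $\mathcal K_0=\Re_+^m\cup(-\Re_+^m)$. The upper bounds tend to $1/(2\pi)$. Since $\omega\ge0$, the last assertion of Theorem 4.1 applies.

*Case 3.* Apply Lemma 5.2 with $m=1$ and $A=b=\omega=1$. The matrix $kI-ee^T$ is positive semidefinite and OD-nonpositive. The ratio is at most $k/(4(k-1))$, which tends to $1/4$. Again the last assertion of Theorem 4.1 applies.

*Case 4.* Take variables $x_{\sigma j}$ for $\sigma\in\{-1,1\}^k$ and $j\in[k]$. For each $\sigma$, the variables $x_{\sigma1},\ldots,x_{\sigma k}$ form a group with sign pattern $\sigma$. Let $b=e$ and

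$$x^TAx=\sum_{j=1}^k\Bigl(2^{-k}\sum_\sigma x_{\sigma j}\Bigr)^2.$$

This matrix is positive semidefinite and entrywise nonnegative. To define $\omega$, choose $j$ uniformly, set $\omega_{\sigma j}=\sqrt k$ for all $\sigma$, and set all other entries to zero. This is a test with $\psi=k$.

Let $x$ lie in the sign cone with group signs $t_\sigma$, and let $x^2\le e$. Then $|x_{\sigma j}-t_\sigma\sigma_j/2|\le1/2$. The numbers $\hat t_j=2^{-k}\sum_\sigma t_\sigma\sigma_j$ satisfy $\sum_j\hat t_j^{\,2}\le1$ by Bessel's inequality. Hence

$$x^TAx\le\frac14\sum_{j=1}^k(1+|\hat t_j|)^2\le\frac14(\sqrt k+1)^2.$$

The ratio is at most $\frac14(1+k^{-1/2})^2$, which tends to $1/4$. $\square$

The same tests show that in each of the four cases the threshold equals the worst-case value of $v(QP)'/v(R_+)$.

## 6 Cases without a constant ratio

Without sign restrictions, the exactness theorem of [16] needs neither a nonnegative diagonal nor a down-closed $\mathcal F$. We finish by showing that both assumptions become necessary as soon as variables are linked in pairs.

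**Theorem 6.1** *Let all groups have size at most two, and let $\rho>0$ be any constant.*

*(a) The ratio $\rho$ is out of reach for OD-nonnegative $Q$ with unrestricted diagonal.*

*(b) If $\mathcal F$ may be any polytope, then it is $\mathcal{NP}$-hard to approximate $v(QP)'$ within $\rho$. This holds for OD-nonpositive $Q\succeq0$, and also for entrywise nonnegative $Q\succeq0$.*

**Proof.** (a) Take variables $y_j$ and $x_{jl}$ for distinct $j,l\in[r]$, with the restrictions $x_{jl}x_{lj}\le0$ and with $b=e$. The objective

$$\sum_jy_j^2-r^2\sum_{j\ne l}(x_{jl}-y_j)^2$$

is OD-nonnegative. Choose $j$ uniformly, set $y_j$ and all $x_{jl}$ to $\sqrt r$, and set the other variables to zero. This is a test with $\psi=r$.

Consider a point of the sign cone with entries in $[-1,1]$ and with nonnegative value. It satisfies $|x_{jl}-y_j|\le r^{-1/2}$ for all $j\ne l$. Hence those $y_j$ with $|y_j|>r^{-1/2}$ have pairwise opposite signs, and there are at most two of them. It follows that $\phi\le3$. Apply Theorem 4.1 with $r>3/\rho$.

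(b) Apply Lemma 4.1 with $\eta=1/r$ and $\delta=1/r^2$, and consider

$$\begin{array}{ll}\text{maximize}&\sum_{\nu=1}^N(x_\nu-y_\nu)^2\\ \text{subject to}&x_\nu y_\nu>0,\quad y_\nu^2=1,\quad1\le x_\nu^2\le4\quad(\nu\in[N]),\\ &x_{\nu_1}^2+\cdots+x_{\nu_\ell}^2\le(1+6/r)\,\ell\quad\text{for each listed tuple}.\end{array}$$

In case (Y), take $y=e$, and let $x_\nu$ be $2$ on the first color class and $1$ elsewhere. This point is feasible and has value $N/r$.

In case (N), a feasible point has fewer than $N/r^2$ indices with $x_\nu^2>1+6/r$, and each contributes at most $1$. Every other index contributes $(|x_\nu|-1)^2\le9/r^2$. So the optimal value is at most $10N/r^2$, and it suffices to take $r>10/\rho$.

Replacing $y$ by $-y$ makes the matrix entrywise nonnegative. $\square$

The relaxation $(R)'$ of [16] maximizes $\sum_{i,j}q_{ij}d_id_jX_{ij}$ over $d\ge0$ with $d^2\in\mathcal F$, and over correlation matrices $X$ equal to $1$ on $S_+$ and to $-1$ on $S_-$. On the displayed instances its objective does not depend on $X$, so $v(R)'=v(QP)'$. These instances satisfy the hypotheses of both Theorem 5.1 and Theorem 5.2 of [16]. Thus the relaxation to which those theorems refer is itself $\mathcal{NP}$-hard to approximate within any constant.

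For groups of a fixed size $k\ge2$, we have not determined the thresholds in cases 3 and 4 of Theorem 2.1. The ratio $1/4$ is achievable in both, and the proofs above exclude all ratios larger than $k/(4(k-1))$ and $\frac14(1+k^{-1/2})^2$ respectively.
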